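\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\tilde{\Delta}}

\title{Spectral Differential Networks After Downsampling:\\ An Aliasing Law and the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate recordings are often downsampled before their networks are compared. We ask what remains of a sparse difference of inverse spectral densities when the two networks are dense and only every $m$th observation is kept. Sparsity is lost: the downsampled difference is generically a complete graph. Nevertheless, its column space reveals the changed nodes. On those nodes, its pseudoinverse equals the average of the original pseudoinverses over the $m$ aliased frequencies, so the unchanged part of the network cancels exactly. For $q$ changed nodes among $p$, and $n$ retained Gaussian observations, the minimax rate for estimating this average is $n^{-1/2}(1+p/n)^{(m-1)q}$ up to a logarithmic factor. A polynomial-time estimator attains the rate without knowing which nodes changed. When the difference is a generic trigonometric polynomial of degree at least two on a connected graph, the average determines the difference at all frequencies, including those above the new Nyquist frequency, up to one unavoidable reflection for even $m$.
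\end{abstract}

\section{INTRODUCTION}

The inverse spectral density of a multivariate time series records which pairs of channels remain dependent once all other channels are accounted for \citep{dahlhaus}. In neuroscience one often wants to know how this network differs between two conditions. \citet{hellstern24} observed that the difference can be sparse when neither network is. They adapted direct estimators for independent data \citep{zhao,yuan} to the frequency domain, and their Spectral D-trace Difference (SDD) estimator is consistent when the dimension is any fixed power of the sample size. Later work estimates a single differential graph from all frequencies \citep{tugnait} and gives confidence intervals for individual edges \citep{hellstern26}.

These methods assume sparsity at the rate at which the data are analyzed. That rate is a choice: \citet{hellstern24}, for example, reduce their electroencephalography recordings from 1024 Hz to 512 Hz. An ideal low-pass filter applied beforehand preserves the difference at low frequencies and discards the rest. Otherwise several frequencies are folded onto one. Folding is linear for spectral densities, but it is not linear for their inverses, and its effect can be severe. In the block-diagonal simulations of the same paper, the two conditions differ by the sign of one block of a transition matrix. If every second observation is dropped, they have exactly the same distribution.

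Subsampling has long been studied for a single autoregression. Its coefficients are in general ambiguous \citep{telser,palm}, although non-Gaussian innovations can identify them \citep{gong,tank}. That work models the whole process. The discarded observations can also be viewed as latent variables, for which \citet{na} estimate a differential network by separating a sparse part from a low-rank part. We know of no result that relates the downsampled differential network to the original one while leaving the unchanged part of the network unspecified.

In this paper we find such a relation and determine the statistical cost of using it. Dense connectivity turns out to help, because the unchanged channels carry information about the discarded samples of the changed ones. Under a rank condition expressing this, \emph{the pseudoinverse of the differential network aliases like a spectral density}. The cost is governed by
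\[
\kappa=(m-1)q,
\]
the number of values of the $q$ changed channels discarded per retained time point. Consistent estimation from $n$ retained observations of $p$ channels is possible if and only if $n/p^{2\kappa/(2\kappa+1)}\to\infty$. Halving the sampling rate thus raises the required sample size to $p^{2/3}$ for one changed node and to $p^{4/5}$ for two.

\paragraph{Notation.} We write $A^H$ for the conjugate transpose, $A^+$ for the Moore--Penrose inverse, and $A\oplus B$ for a block-diagonal matrix. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\sigma_{\min}(A)=\min_{\|u\|=1}\|Au\|$. The matrix $E_T$ has the coordinate vectors $e_j$, $j\in T$, as columns. A trigonometric polynomial of degree at most $d$ is a sum $\sum_{|h|\le d}A_he^{-\im h\lambda}$ with real matrices $A_{-h}=A_h^T$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $p$.

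\section{METHOD}\label{sec:method}

\paragraph{(A) Inputs.} In condition $l\in\{1,2\}$, let $x_{l,t}\in\R^p$ be a mean-zero stationary series with autocovariance $\Gamma_l(h)=\E(x_{l,t+h}x_{l,t}^T)$. Its spectral density $f_l(\lambda)=\sum_h\Gamma_l(h)e^{-\im h\lambda}$ is assumed continuous and positive definite; we omit the factor $1/2\pi$. The change involves an unknown set $S$ of $q\ge1$ nodes:
\[
\Delta(\lambda)=f_1(\lambda)^{-1}-f_2(\lambda)^{-1}=E\,D(\lambda)\,E^T,\qquad E=E_S .
\]
For an integer $m\ge2$ we observe only $y_{l,t}=x_{l,mt}$, $t=1,\dots,n$.

Fix $\omega\in(0,\pi)$. The frequencies folded onto $\omega$ are $\lambda_k=(\omega+2\pi k)/m$, $0\le k<m$. The spectral density of $y_l$ at $\omega$, and the two differences formed from it, are
\[
g_l=\frac1m\sum_{k}f_l(\lambda_k),\qquad G=g_2-g_1,\qquad \tD=g_1^{-1}-g_2^{-1}.
\]
Thus $\tD$ is the target of SDD on the downsampled data. Our targets are $S$ and
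\[
\Theta=\Theta(\omega)=\frac1m\sum_{k}\Delta(\lambda_k)^+ .
\]
If $\Delta$ does not vary with frequency, then $\Theta^+=\Delta$. Under the conditions of Section~\ref{sec:theory}, the equation $Gw=g_1e_j$ is solvable exactly when $j\in S$, and then $\Theta_{ij}=e_i^Tg_2w$ for $i\in S$. The remaining steps use this equation without estimating the $p$-dimensional vector $w$.

\paragraph{(B) Estimating Products of Spectral Densities.} From each recording take $2\kappa+1$ blocks of length $n_0=\lfloor n/(4\kappa+2)\rfloor$, separated by gaps of length $n_0$. On block $b$ compute
\[
\hat g_l^{(b)}=\sum_{|h|\le L}\hat\Gamma_l^{(b)}(h)e^{-\im h\omega},\qquad \hat G^{(b)}=\hat g_2^{(b)}-\hat g_1^{(b)},
\]
where $\hat\Gamma^{(b)}_l(h)$ averages $y_{l,t+h}y_{l,t}^T$ over the $n_0-|h|$ available pairs. A \emph{moment of order $r$} is a number $e_i^TM_1\cdots M_re_j$ with each $M_b\in\{g_1,g_2,G\}$. For $r\le 2\kappa+1$ we estimate it by replacing $M_b$ with its estimate from block $b$.

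\paragraph{(C) Screening.} Keep the nodes in $T=\{j:\operatorname{Re}\,e_j^T\hat G^{(1)}\hat G^{(2)}e_j\ge\tau_1\}$.

\paragraph{(D) Solving in a Krylov Space.} Define the population matrices and vectors
\begin{equation}\label{eq:krylov}
V=\big[\,E_T,\ \ (G^sg_1E_T,\ G^sg_2E_T)_{0\le s<\kappa}\,\big],\qquad B=V^HGV,\qquad a_{l,j}=V^Hg_le_j .
\end{equation}
Every entry of $B$ and $a_{l,j}$ is a moment of order at most $2\kappa+1$, so step (B) supplies estimates $\hat B$ and $\hat a_{l,j}$. For each $j\in T$ solve the convex problem
\[
\hat c_j\in\argmin_{\|c\|\le R}\ \|\hat Bc-\hat a_{1,j}\| .
\]

\paragraph{(E) Output.} Let $\hat S=\{j\in T:\|\hat B\hat c_j-\hat a_{1,j}\|\le\tau_2\}$. Set $\hat\Theta_{ij}=\hat a_{2,i}^H\hat c_j$ for $i,j\in\hat S$, and set the other entries to zero. Finally, project $\hat\Theta$ onto the Frobenius ball of radius $R$. If $L>n_0/2$, we simply return $\hat S=\emptyset$ and $\hat\Theta=0$.

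\section{THEORY}\label{sec:theory}

We first describe what downsampling does to the population network. The information that the retained data carry about the changed channels is summarized by
\[
F=\big[\,f_2(\lambda_0)E,\ \dots,\ f_2(\lambda_{m-1})E\,\big]\in\C^{p\times mq}.
\]
Full column rank means that no nonzero combination of the $mq$ folded components of the changed channels is uncorrelated with all retained channels.

\begin{theorem}[Aliasing law]\label{thm:law}
Suppose that each $D(\lambda_k)$ is invertible and that $F$ has rank $mq$. Then $\ran G=\ran F$, the matrix $\tD$ has rank $mq$, its range contains $e_j$ for every $j\in S$, and
\[
E^T\tD^+E\;=\;E^Tg_2G^+g_1E\;=\;\frac1m\sum_{k=0}^{m-1}D(\lambda_k)^{-1}.
\]
\end{theorem}

The right side is $\Theta_{SS}$ and involves neither network separately. Prefiltering is also covered. A common scalar filter with transfer function $\phi$, nonzero at the $\lambda_k$, replaces $D(\lambda_k)^{-1}$ by $|\phi(\lambda_k)|^2D(\lambda_k)^{-1}$.

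The next result shows that the rank condition is typical, that sparsity is typically destroyed, and that in general nothing beyond $S$ and $\Theta$ can be recovered.

\begin{proposition}\label{prop:generic}
Let $p>mq$, and fix $\Delta$ with each $D(\lambda_k)$ invertible.
\begin{enumerate}
\item[(a)] Fix $d\ge1$. Let $\Omega=f_2^{-1}$ range over the trigonometric polynomials of degree at most $d$ for which $\Omega$ and $\Omega+\Delta$ are positive definite. For Lebesgue-almost every $\Omega$, the matrix $F$ has rank $mq$ and $S=\{j:e_j\in\ran\tD\}$. If $\Theta\ne0$, then for almost every $\Omega$ all off-diagonal entries of $\tD$ are nonzero.
\item[(b)] Suppose $D(\lambda)$ is positive definite for all $\lambda$, and let $Q$ be any real orthogonal projection of rank $\kappa$ on the coordinates $S^c$. There is a pair of series with difference $\Delta$ such that, at every frequency, $F$ has rank $mq$ and $g_l=\frac l2\Theta_{SS}\oplus(I+lQ)$.
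\end{enumerate}
\end{proposition}

Both results are proved in Appendix~\ref{app:law}. For estimation we use a quantitative form of the properties in part (a).

\begin{assumption}\label{ass}
The two series are independent and Gaussian, and for constants $K\ge1$ and $0<\rho<1$:
\begin{enumerate}
\item[(i)] $K^{-1}I\preceq f_l(\lambda)\preceq KI$ and $\|\Gamma_l(h)\|\le K\rho^{|h|}$ for all $l,\lambda,h$;
\item[(ii)] $\|D(\lambda_k)^{-1}\|\le K$ for all $k$, and $\sigma_{\min}(F)\ge K^{-1}$;
\item[(iii)] $\dist(e_j,\ran\tD)\ge K^{-1}$ for all $j\notin S$.
\end{enumerate}
\end{assumption}

Let $\mathcal P$ be the class of pairs that satisfy Assumption~\ref{ass} for some $S$ of size $q$, and put
\[
\eps=\min\Big\{1,\ \frac1{\sqrt n}\Big(1+\frac pn\Big)^{\kappa}\Big\}.
\]

\begin{theorem}[Minimax rate]\label{thm:rate}
Fix $m\ge2$, $q\ge1$, $\omega\in(0,\pi)$, $\rho$ and $K$, and let $p>mq$.
\begin{enumerate}
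\item[(a)] Take $L=\lceil\log(e/\eps)/\log(1/\rho)\rceil$. There are $\tau_1,\tau_2,R$, depending only on $m,q,K$, such that uniformly over $\mathcal P$,
\[
\PP(\hat S\ne S)+\E\|\hat\Theta-\Theta\|_F^2\le C\eps^2\log^{2\kappa+1}(e/\eps).
\]
\item[(b)] If $K$ exceeds a constant depending only on $m,q,\rho$, then every estimator $\check\Theta$, even one that is given $S$, satisfies
\[
\sup_{\mathcal P}\E\|\check\Theta-\Theta\|_F^2\ge c\,\eps^2 .
\]
\end{enumerate}
For such $K$, uniformly consistent estimation is possible if and only if $n/p^{2\kappa/(2\kappa+1)}\to\infty$.
\end{theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. The guarantees of \citet{hellstern24,hellstern26} and \citet{tugnait} need $\tD$ to be sparse, so by Proposition~\ref{prop:generic} they generically do not apply here. Part (b) shows that no other method can restore their mild dependence on $p$. Part (a) shows that consistency is still possible with $p/n\to\infty$.

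Two intermediate results explain the exponent. The matrix $G$ has rank $mq$, and the changed nodes themselves supply $q$ directions in its range. Lemma~\ref{lem:ch} shows that $\kappa$ Krylov steps reach whatever else is needed, with bounded coefficients even when the Krylov matrix is singular. Moments of order $2\kappa+1$ therefore suffice. Conversely, Lemma~\ref{lem:hard} hides a parameter at the end of a chain of $\kappa$ random directions, and bounds the Fisher information about it by $C\eps^{-2}$.

Estimating inverse-covariance functionals from $o(p)$ observations through products of independent covariance estimates is an idea of \citet{kong}, and Lemma~\ref{lem:moments} is a variance bound of their type. They approximate the inverse by polynomials whose degree grows with the accuracy. Here one fixed degree is exact, and we prove that it is optimal. Perturbing the last entry of a tridiagonal matrix while preserving low-order moments is a classical device from Gauss quadrature \citep{golub}.

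Our last result returns from $\Theta$ to the original network. If both series are autoregressions of order $d$, then $D$ is a trigonometric polynomial of degree at most $d$. We assume this of $D$ alone. Write $[D]=\{D\}$ for odd $m$, and $[D]=\{D,D(\cdot+\pi)\}$ for even $m$. The second element cannot be excluded, since for even $m$ the series $x_t$ and $(-1)^tx_t$ give the same data.

\begin{theorem}[Unfolding]\label{thm:unfold}
Let $d\ge2$ and fix a connected graph on $S$. Consider the trigonometric polynomials $D$ of degree at most $d$ with $D_{ij}\equiv0$ for all distinct nonadjacent $i,j$. Almost every such $D$ has the following property.

Let $\omega_1,\dots,\omega_{4dq}\in(0,\pi)$ be distinct. Let $\mathcal D\ni D$ be a compact set of $q\times q$ trigonometric polynomials of degree at most $d$, with any zero patterns, that are invertible at the frequencies folded onto the $\omega_i$. Then there is a constant $C$ such that every $D'\in\mathcal D$, with aliased inverse $\Theta'$, satisfies
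\[
\dist(D',[D])\le C\max_i\|\Theta'(\omega_i)-\Theta(\omega_i)\|_F ,
\]
where the distance is taken between coefficient vectors.
\end{theorem}

The proof is in Appendix~\ref{app:unfold}. If Assumption~\ref{ass} holds at each $\omega_i$, a minimum-distance fit over $\mathcal D$ to the estimates $\hat\Theta(\omega_i)$ therefore recovers $[D]$ at the rate of Theorem~\ref{thm:rate}(a), with a constant that depends on $D$ and $\mathcal D$. Neither spectral density is identified in this setting. Adding a small multiple of $\cos\lambda\,(I-EE^T)$ to both $f_1$ and $f_2$ leaves $\Delta$, $F$, $g_1$ and $g_2$ unchanged.

\section{EXAMPLES}

\paragraph{Two channels.} Let $m=p=2$ and $S=\{1\}$, with $D(\lambda_0)=1$ and $D(\lambda_1)=3$. Let $f_2(\lambda_k)$ have unit diagonal and off-diagonal entry $(-1)^ka$, where $0<|a|<1$. Then $g_2=I$ and
\[
G=\frac18\begin{bmatrix}5&-a\\-a&5a^2\end{bmatrix},\qquad
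\tD^{-1}=G^{-1}-I=\begin{bmatrix}2/3&1/(3a)\\1/(3a)&5/(3a^2)-1\end{bmatrix}.
\]
The first entry of $\tD^{-1}$ is $\frac12(1+\frac13)$ for every coupling $a$. At $a=0$ the rank condition fails, and the first entry of $\tD^+$ jumps to $3/5$. This is why Assumption~\ref{ass} bounds $\sigma_{\min}(F)$ from below.

\paragraph{The sign-flip design.} In the first simulation of \citet{hellstern24}, the flipped block $A$ is $3\times3$, with $0.5$ on the diagonal and $0.9$ on the superdiagonal. Here $D(\lambda)=-2(e^{-\im\lambda}A+e^{\im\lambda}A^T)$, with determinant $-8\cos\lambda\,(\cos^2\lambda-1.62)$. For $m=2$ it is invertible at both $\lambda_k$. In their block-diagonal design the change is invisible after downsampling. By Proposition~\ref{prop:generic}, the same change in almost any network with $p\ge7$ channels gives a matrix $\tD$ of rank six whose range identifies the three changed nodes.

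\section{DISCUSSION}

The two bounds in Theorem~\ref{thm:rate} differ by a power of $\log(e/\eps)$, which does not affect the threshold for consistency. We have held $m$ and $q$ fixed. Our constants grow quickly with $\kappa$, and the tuning parameters depend on the constants of the class. We have not studied the estimator numerically.

Invertibility of $D(\lambda_k)$ excludes some changes, such as a star with at least two leaves and an unchanged diagonal. For $d=1$, the proof of Theorem~\ref{thm:unfold} narrows $D$ only to finitely many candidates. The lower bound concerns the full class $\mathcal P$, and faster rates may be possible when $D$ is known to be a polynomial.

\section{CONCLUSION}

Downsampling spreads a sparse spectral differential network over all channels. When the channels are sufficiently coupled, it still preserves the set of changed nodes and the aliased pseudoinverse of the change. Both can be estimated in polynomial time from fewer observations than channels. The minimax rate is determined by the number of values of the changed channels that are thrown away.

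\clearpage
\appendix
\section*{Appendix}

\section{THE ALIASING LAW}\label{app:law}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $h_l=E^Tf_lE$. The identity $f_2-f_1=f_1EDE^Tf_2$ gives $f_2E=f_1E(I+Dh_2)$. Since $f_2E$ has rank $q$, the matrix $I+Dh_2$ is invertible. At each $\lambda_k$ we therefore have $f_2-f_1=f_2E(D^{-1}+h_2)^{-1}E^Tf_2$. With $J=\bigoplus_k\{D(\lambda_k)^{-1}+h_2(\lambda_k)\}$, averaging gives
\begin{equation}\label{eq:factor}
G=m^{-1}FJ^{-1}F^H .
\end{equation}
As $F$ has full column rank, $\ran G=\ran F$ and $G^+=m(F^+)^HJF^+$.

Let $\mathbf 1$ be the stack of $m$ copies of $I_q$, so that $g_2E=m^{-1}F\mathbf 1$. The columns of $g_2E$, and those of $g_1E=g_2E-GE$, lie in $\ran G$. Hence
\[
E^Tg_2G^+g_1E=E^Tg_2G^+g_2E-E^Tg_2E=m^{-1}\mathbf 1^TJ\mathbf 1-E^Tg_2E=\frac1m\sum_kD(\lambda_k)^{-1}.
\]
Finally, $\tD=g_1^{-1}Gg_2^{-1}=g_2^{-1}Gg_1^{-1}$ has rank $mq$, and $X=g_2G^+g_1E$ satisfies $\tD X=E$. Thus $E^T\tD^+E=X^H\tD X=E^TX$.
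\end{proof}

The proof also shows that
\begin{equation}\label{eq:range}
\ran\tD=g_1^{-1}\ran F=g_2^{-1}\ran F .
\end{equation}

We will use the following construction twice. Let $x_{l,S}$ have spectral density $h_l$. Obtain $x_{l,S^c}$ by applying a filter with transfer function $\Psi$ to $x_{l,S}$ and adding independent noise with spectral density $s$. If $\Psi$ and $s$ are the same in both conditions, then
\begin{equation}\label{eq:driven}
f_l=\begin{bmatrix}I&0\\\Psi&I\end{bmatrix}\begin{bmatrix}h_l&0\\0&s\end{bmatrix}\begin{bmatrix}I&0\\\Psi&I\end{bmatrix}^H,
\qquad \Delta=E(h_1^{-1}-h_2^{-1})E^T .
\end{equation}
Let $\mathcal H=\{1\}$ if $m=2$, and $\mathcal H=\{-1\}\cup\{1,\dots,m-2\}$ if $m\ge3$. Then $\mathcal H\cup\{0\}$ is a complete set of residues modulo $m$. Put $\chi_t=(x_{S,t+h})_{h\in\mathcal H}\in\R^\kappa$. The vectors $\chi_{mt}$ list each discarded value of $x_S$ exactly once.

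\begin{proof}[Proof of Proposition~\ref{prop:generic}]
(a) The admissible $\Omega$ form a nonempty open convex set. On it, the entries of $\tD$ and the Gram determinants of $[F,g_2e_j]$ are real-analytic. By \eqref{eq:range}, it is enough to show that these determinants for $j\notin S$, and the off-diagonal entries, are not identically zero.

Fix $j\notin S$. Attach to each node of $S$ its own path of $m-1$ nodes from $S^c\setminus\{j\}$, and leave the other nodes isolated. Let $A$ be the adjacency matrix. Let $Z(\lambda)$ be diagonal, with entry $e^{\im r\lambda}$ at depth $r$ of a path and entry $1$ at isolated nodes. For large $t$, the polynomial $\Omega=tZ(3I-A)Z^H$ is admissible and has degree one.

For $i\in S$, the vector $f_2(\lambda)e_i$ is supported on the path of $i$. Its entry at depth $r$ is $\beta_re^{\im r\lambda}$ with $\beta_r>0$. The Vandermonde matrix $(e^{\im r\lambda_k})_{0\le r,k<m}$ is invertible, so $\ran F$ is the coordinate subspace of the $mq$ path nodes. Since $g_2e_j$ is a nonzero multiple of $e_j$, the matrix $[F,g_2e_j]$ has full column rank.

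In this example $\tD$ is supported on the path nodes and is invertible there. Suppose $\tD_{S^cS^c}=0$. Then $\tD$ maps the span of the $\kappa\ge q$ path coordinates outside $S$ injectively into the span of the coordinates in $S$, and hence onto it. This gives $\Theta_{SS}=(\tD^+)_{SS}=0$. So $\Theta\ne0$ implies $\tD_{S^cS^c}\ne0$.

Now let $N$ be a small real matrix with $E^TN=0$. Congruence by $I+N$ fixes $\Delta$. Replacing $\Omega$ by $(I+N)^T\Omega(I+N)$ therefore replaces $\tD_{ij}$ by $(e_i+Ne_i)^T\tD(e_j+Ne_j)$. For any $i\ne j$ this is a polynomial in the two free columns $Ne_i,Ne_j$, with nonzero bilinear part $\tD_{S^cS^c}$. It is thus nonzero for some small $N$.

(b) Take $h_l=\frac l2D^{-1}$, so that $h_1^{-1}-h_2^{-1}=D$. Regress $\chi_{mt}$ on the whole sequence $(x_{S,mt'})_{t'}$. Since $h_2=2h_1$, the regression filter is the same in both conditions, and the residual has spectral density $l\,s_0$ with $s_0$ continuous and positive definite. Filtering the residual by $s_0^{-1/2}$ gives a white sequence $\zeta_{mt}$ with covariance $lI_\kappa$, uncorrelated with the retained values of $x_S$.

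Define $\zeta_t$ for all $t$ by shifting time, so that $\zeta$ is a time-invariant filter of $x_S$. Let $x_{S^c}$ be $\Phi\zeta$ plus standard white noise, where $\Phi\Phi^T=Q$. By \eqref{eq:driven} the difference is $\Delta$, and $g_l$ has the stated form. Then $G$ has rank $mq$. So does $F$, because \eqref{eq:factor} was derived without the rank condition.
\end{proof}

\section{THE UPPER BOUND}\label{app:upper}

We first bound the error of the estimated moments. We then show that those moments determine $S$ and $\Theta$ in a stable way.

\begin{lemma}[Moments]\label{lem:moments}
Suppose that Assumption~\ref{ass} holds, that $1\le L\le n_0/2$, and that the blocks are replaced by independent blocks with the same marginal laws. The estimate of a moment of order $r\le2\kappa+1$ has bias at most $C\rho^L$ and variance at most $C(L/n)(1+pL/n)^{r-1}$.
\end{lemma}

\begin{proof}
Let $\hat M$ be one factor and $\bar M=\E\hat M$. Summing the omitted lags gives $\|\bar M-M\|\le C\rho^L$. The bias bound follows by independence.

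For fixed unit vectors $u,v$, the variable $u^H\hat g_lv$ is a bilinear form in the Gaussian sequences $u^Hy_{l,t}$ and $v^Ty_{l,t}$. The covariance matrix of their real and imaginary parts has norm at most $C$. The matrix of the form has squared Frobenius norm $\sum_{|h|\le L}(n_0-|h|)^{-1}\le CL/n$. Hence $\E|u^H(\hat M-\bar M)v|^2\le CL/n$. Summing over $u=e_1,\dots,e_p$ gives $\E\|\hat Mv\|^2\le C(1+pL/n)$.

The centered estimate of the moment equals
\[
\sum_{b=1}^re_i^T\bar M_1\cdots\bar M_{b-1}(\hat M_b-\bar M_b)\hat M_{b+1}\cdots\hat M_re_j .
\]
By successive conditioning, term $b$ has second moment at most $C(L/n)(1+pL/n)^{r-b}$.
\end{proof}

\begin{lemma}[Short Krylov expansions]\label{lem:ch}
Let $G$ be Hermitian of rank $r$. Let $X$ have $s$ columns, all in $\ran G$, and put $k=r-s$. Suppose $\|G^+\|\le K_1$ and $\sigma_{\min}(X)\ge1/K_1$. Then every $x\in\ran G$ can be written as
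\[
x=\sum_{i=1}^k\alpha_iG^ix+\sum_{i=0}^kG^iXd_i,\qquad |\alpha_i|\le C,\quad\|d_i\|\le C\|x\|,
\]
where $C$ depends only on $K_1$ and $r$.
\end{lemma}

\begin{proof}
Work in $\ran G$, where $G$ has an inverse $N$. Let $\Pi$ be the orthogonal projection onto the $k$-dimensional orthogonal complement of $\ran X$. Put $x_0=\Pi x$ and $x_i=\Pi Nx_{i-1}$ for $1\le i\le k$. Then $x=x_0+Xb_0$ and $Nx_{i-1}=x_i+Xb_i$, with $\|b_i\|\le C\|x\|$. By induction,
\[
N^ix=x_i+\sum_{j=0}^iN^{i-j}Xb_j .
\]
Let $\sum_{i=0}^k\pi_it^i$ be the characteristic polynomial of $\Pi N$ on $\ran\Pi$. It has $\pi_k=1$, and its coefficients are bounded because $\|\Pi N\|\le K_1$. The Cayley--Hamilton theorem gives $\sum_i\pi_ix_i=0$. Thus $\sum_i\pi_iN^ix=\sum_{j=0}^kN^jXb_j'$ with $\|b'_j\|\le C\|x\|$. Multiplying by $G^k$ proves the claim.
\end{proof}

Let $P$ be the orthogonal projection onto $\ran G$. Under Assumption~\ref{ass},
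\begin{equation}\label{eq:cond}
\|G^+\|\le2mK^3,\qquad\sigma_{\min}(PE)\ge K^{-2},\qquad\|(I-P)g_1e_j\|\ge K^{-2}\quad(j\notin S).
\end{equation}
The first bound follows from the formula for $G^+$ after \eqref{eq:factor}. The second follows from $E^Tg_2PE=E^Tg_2E\succeq K^{-1}I$. The third follows from \eqref{eq:range} and Assumption~\ref{ass}(iii).

\begin{lemma}[The population problem]\label{lem:pop}
There are $R\ge K\sqrt q$ and $\tau_2>0$, depending only on $m,q,K$, such that the following hold for every $T\supseteq S$ in \eqref{eq:krylov}.
\begin{enumerate}
\item[(a)] For $j\in S$ and $l=1,2$, there is $c_{l,j}$ with $\|c_{l,j}\|\le R$ and $GVc_{l,j}=g_le_j$.
\item[(b)] For $j\in T\setminus S$ and $\|c\|\le R$, we have $\|Bc-a_{1,j}\|\ge3\tau_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\|V\|\le C$. Also, for $1\le i\le\kappa$, the matrix $G^iE_T=G^{i-1}g_2E_T-G^{i-1}g_1E_T$ is a difference of two blocks of $V$.

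(a) Apply Lemma~\ref{lem:ch} with $X=PE$, $k=\kappa$ and $x=G^+g_le_j$. Multiplying the expansion by $G$ and using $Gx=g_le_j$ gives
\[
g_le_j=G\Big(\sum_{i=1}^\kappa\alpha_iG^{i-1}g_le_j+\sum_{i=0}^\kappa G^iEd_i\Big).
\]
The bracket equals $Vc_{l,j}$ with $\|c_{l,j}\|\le C$. This fixes $R$.

(b) Put $w=GVc-g_1e_j$, so that $Bc-a_{1,j}=V^Hw$. It suffices to find a vector $Vb$ with $\|b\|\le C$ whose inner product with $w$ is bounded away from zero. Choose $\beta$ to minimize $\|P(e_j-E\beta)\|$, and let $v=e_j-E\beta$. Then $\|\beta\|\le K^2$, $\|v\|\ge1$, and $Pv$ is orthogonal to $\ran(PE)$.

We have $w=-g_1v+(GVc-g_1E\beta)$. The bracket lies in $\ran G$ and has norm at most a constant $C_1$. Hence $|v^Hw|\ge K^{-1}-C_1\|Pv\|$. If $\|Pv\|\le1/(2KC_1)$, the vector $v$ works.

Otherwise, the orthogonality above and \eqref{eq:cond} show that $X=G[E,e_j]$ has $\sigma_{\min}(X)$ bounded away from zero. Lemma~\ref{lem:ch} now applies with $k=\kappa-1$ and gives
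\[
Pg_1e_j=\sum_{i=1}^{\kappa-1}\alpha_iG^ig_1e_j+\sum_{i=0}^{\kappa-1}G^{i+1}[E,e_j]d_i .
\]
Thus $v'=(I-P)g_1e_j$ equals $Vb$ with $\|b\|\le C$. It satisfies $|v'^Hw|=\|v'\|^2\ge K^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Since $\|\Theta\|_F\le K\sqrt q\le R$, the final projection cannot increase the error, and the loss is bounded. We may therefore assume that $\eps$ is below a small constant. Then $n\ge\eps^{-2}$ is large, $p\le n^{3/2}$, and $L\le C\log n\le n_0/2$.

The covariance matrix of the blocks and its block-diagonal part both have eigenvalues in $[K^{-1},K]$. They differ by at most $Cn\sqrt p\,\rho^{n_0}$ in Frobenius norm. By the formula for the Gaussian Kullback--Leibler divergence and Pinsker's inequality, the two Gaussian laws are within $Cn\sqrt p\,\rho^{n_0}\le C/n$ in total variation. As $1/n\le\eps^2$, we may treat the blocks as independent.

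By \eqref{eq:cond} we can choose $\tau_1>0$ with $\|Ge_j\|^2\ge2\tau_1$ for all $j\in S$. The deterministic set $T^*=\{j:\|Ge_j\|^2\ge\tau_1/2\}$ has bounded size, because $\|G\|_F^2\le mqK^2$. By Lemma~\ref{lem:moments}, each screening statistic has bias at most $\tau_1/4$ and variance at most $Cn^{-1/2}\log^2n$. It is a polynomial of degree four in Gaussian variables. For such polynomials $\E|X|^{12}\le C(\E|X|^2)^6$ \citep[Theorem~5.10]{janson}. Markov's inequality and a union bound show that $S\subseteq T\subseteq T^*$, except with probability $Cpn^{-3}\log^{12}n\le C/n$.

Let $Z$ be the largest error among the moments of order at most $2\kappa+1$ with $i,j\in T^*$. There are boundedly many, so Lemma~\ref{lem:moments} gives $\E Z^2\le CL^{2\kappa+1}\eps^2$. On the screening event,
\[
\|(\hat Bc-\hat a_{1,j})-(Bc-a_{1,j})\|\le C_2Z\qquad\text{for all }\|c\|\le R,\ j\in T .
\]
By Lemma~\ref{lem:pop}, $\hat S=S$ whenever $C_2Z\le\tau_2$. This inequality fails with probability at most $C\,\E Z^2$. For $j\in S$, comparing $\hat c_j$ with $c_{1,j}$ also gives $\|B\hat c_j-a_{1,j}\|\le2C_2Z$.

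For $i,j\in S$ we have $a_{2,i}=Bc_{2,i}$. By Theorem~\ref{thm:law}, $\Theta_{ij}=(GVc_{2,i})^HG^+g_1e_j=c_{2,i}^Ha_{1,j}$. Therefore
\[
\hat a_{2,i}^H\hat c_j-\Theta_{ij}=(\hat a_{2,i}-a_{2,i})^H\hat c_j+c_{2,i}^H(B\hat c_j-a_{1,j}),
\]
which is at most $CZ$ in modulus. Taking expectations completes the proof.
\end{proof}

\section{THE LOWER BOUND}\label{app:lower}

We embed a problem with independent observations into $\mathcal P$, and then bound its risk. Let $p_0=p-q>\kappa$ and $c_0=\min\{1/500,(\kappa+1)^{-1/2}\}$. Let $Q$ be a real positive semidefinite $p_0\times p_0$ matrix of rank $\kappa$, let $\mu\in\ran Q$ be real, and put
\[
\vartheta=\mu^TQ^+\mu .
\]
Call $(\mu,Q)$ \emph{admissible} if the nonzero eigenvalues of $Q$ lie in $[c_0,1]$, if $0<\vartheta\le1/c_0$, and if $\dist(e_j,\ran Q)\ge c_0$ for all $j$. In the \emph{reduced experiment} one observes, independently,
\[
v\sim N(\sqrt n\,\mu,I_{p_0})\qquad\text{and}\qquad Y\in\R^{n\times p_0}\text{ with i.i.d.\ rows }N(0,I+Q).
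\]

\begin{lemma}[Embedding]\label{lem:embed}
Let $K$ be large enough in terms of $m,q,\rho$. To each admissible $(\mu,Q)$ there corresponds a pair in $\mathcal P$ with $S=\{1,\dots,q\}$ and $\Theta_{11}=2+c_1\vartheta$, where $c_1>0$ depends only on $m,q,\omega$. Its downsampled data can be simulated from $(v,Y)$, without knowing $(\mu,Q)$, up to total variation error $0.01$.
\end{lemma}

\begin{proof}
\emph{Construction.} Put $\alpha=\sqrt{c_0}/4$ and $b=\alpha\sqrt\vartheta\le1/4$. Let
\[
h_1(\lambda)=I_q+2b\cos\lambda\;e_1e_1^T,\qquad h_2=h_1+I_q .
\]
In condition 1 the retained sequence $y_{S,t}$ is standard white noise. Write $u_t$ for its first coordinate. Let $\eta_t=u_t+u_{t+1}$ if $m=2$, and $\eta_t=\sqrt2\,u_t$ if $m\ge3$. Only neighbouring values of the first channel are correlated. Hence, for a fixed unit vector $\nu\in\R^\kappa$,
\[
\chi_{mt}=b\,\nu\,\eta_t+r_t,
\]
where $r$ is independent of $y_S$. The spectral density $s_r$ of $r$ is a trigonometric polynomial of bounded degree, and $0\preceq s_r\preceq\frac32I$ because $h_1\preceq\frac32I$.

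Choose $\Phi\in\R^{p_0\times\kappa}$ with $\Phi\Phi^T=Q$ and $\Phi\nu=\mu/\sqrt\vartheta$. This is possible because any factor $\Phi_0$ of $Q$ satisfies $\|\Phi_0^+\mu\|^2=\vartheta$ and can be multiplied by an orthogonal matrix. In both conditions, let $x_{S^c,t}$ be $\Phi\chi_t$ plus independent Gaussian noise with spectral density
\[
s(\lambda)=2I-\Phi\,s_r(m\lambda)\,\Phi^T\succeq\tfrac12I .
\]
After downsampling, condition 1 becomes
\begin{equation}\label{eq:cond1}
y_{S^c,t}=\alpha\,\eta_t\,\mu+w_t,\qquad w_t\text{ i.i.d.\ }N(0,2I),\text{ independent of }y_S .
\end{equation}
Condition 2 adds standard white noise to $x_S$. Its downsampled law is therefore that of condition 1 plus independent white noise with covariance $I_q\oplus Q$.

\emph{Membership in $\mathcal P$.} By \eqref{eq:driven}, the $f_l$ are bounded above and below, and they are trigonometric polynomials of bounded degree. This gives Assumption~\ref{ass}(i). Next, $D^{-1}=h_1h_2$ is bounded and
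\[
F=(I_q\oplus\Phi)\,\big\{(e^{\im h\lambda_k})_{h\in\{0\}\cup\mathcal H,\;k}\otimes I_q\big\}\,\textstyle\bigoplus_kh_2(\lambda_k).
\]
The middle factor is $\sqrt m$ times a unitary matrix, which gives (ii). By \eqref{eq:cond1}, the space $\ran F=\C^q\oplus\ran Q$ is invariant under $g_1$. By \eqref{eq:range} it equals $\ran\tD$, which gives (iii).

Since $\sum_k\cos\lambda_k=0$, averaging $(1+2b\cos\lambda_k)(2+2b\cos\lambda_k)$ gives $\Theta_{11}=2+c_1\vartheta$. Here $c_1=4\alpha^2m^{-1}\sum_k\cos^2\lambda_k$, which is positive because $0<\lambda_0<\pi/2$.

\emph{Simulation.} Generate $y_S$ and $\eta$ for both conditions; their joint law is free of $(\mu,Q)$. Stack the values of $\eta$ into a vector in $\R^{2n}$. Since $\E\|\eta\|^2=4n$, we have $\alpha^2\|\eta\|^2\le n$ except with probability $4\alpha^2<0.01$. On that event form
\[
\alpha n^{-1/2}\eta v^T+(I-\alpha^2\eta\eta^T/n)^{1/2}Z,
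\]
where $Z$ is an independent standard Gaussian $2n\times p_0$ matrix. Given $\eta$, this is $\alpha\eta\mu^T$ plus standard Gaussian noise. Adding fresh standard noise to the first $n$ rows, and $Y$ to the last $n$ rows, produces the two recordings of $y_{S^c}$.
\end{proof}

We use two standard facts. First, the singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem~II.13]{ds}. Second, if a density $e^{-\mathcal V}$ on a convex set has $\nabla^2\mathcal V\succeq\frac12I$, then $\operatorname{Var}(\varphi)\le2\,\E\|\nabla\varphi\|^2$ for smooth $\varphi$ \citep{bl}.

\begin{lemma}[The reduced experiment]\label{lem:hard}
There are $c_2>0$ and $n_*$ such that, for $n\ge n_*$, no possibly randomized estimator in the reduced experiment satisfies $\PP(|\hat\vartheta-\vartheta|\le c_2\eps)\ge0.98$ for all admissible $(\mu,Q)$.
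\end{lemma}

\begin{proof}
Let $\delta=\sqrt{n/p_0}$, and let $\delta_0$ be a small constant chosen below.

Suppose first that $\delta>\delta_0$, so that $\eps$ is of order $n^{-1/2}$. Let $Q$ project onto the vectors that are supported on the first $\kappa+1$ coordinates and sum to zero. Compare a unit vector $\mu\in\ran Q$ with $(1+0.1n^{-1/2})\mu$. Both pairs are admissible, their laws are within $0.05$ in total variation, and their values of $\vartheta$ differ by at least $0.2n^{-1/2}$. This proves the claim in this case.

From now on $\delta\le\delta_0$, and the constants $c,C$ do not depend on $\delta_0$.

\emph{Step 1: a mixture with an explicit density.} Let $\gamma=1/200$, and let $J_\kappa$ be the adjacency matrix of the path $1,\dots,\kappa$. For $\theta\in[0,1]$ put
\[
A_\theta=\gamma(3I+J_\kappa+\theta e_\kappa e_\kappa^T),\qquad T_\theta=A_\theta(I+A_\theta)^{-1}.
\]
The eigenvalues of $A_\theta$ lie in $[\gamma,6\gamma]$. Call $U\in\R^{p_0\times\kappa}$ \emph{good} if $U/\sqrt{p_0}$ has singular values in $[0.9,1.1]$ and rows of norm at most $0.1$. For good $U$ define
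\[
\mu=Ue_1/\sqrt{p_0},\qquad I+Q=(I-UT_\theta U^T/p_0)^{-1}.
\]
The nonzero eigenvalues of $Q$ lie in $[\gamma/2,1]$, and the pair is admissible. The Woodbury identity gives $Q=p_0^{-1}U(T_\theta^{-1}-U^TU/p_0)^{-1}U^T$, so
\begin{equation}\label{eq:target}
\vartheta=(A_\theta^{-1})_{11}+1-\|\mu\|^2,\qquad
\partial_\theta(A_\theta^{-1})_{11}=-\gamma\big(\gamma^{\kappa-1}/\det A_\theta\big)^2\le-c .
\end{equation}

Let $\mathcal C$ be the convex set $\{\|v\|\le3\sqrt{p_0},\ \|Y\|\le3\sqrt{p_0}\}$. Let $\mathbb Q_\theta$ be the law of $(U,v,Y)$ with density proportional to
\[
\mathbf 1_{\mathcal C}(v,Y)\exp\Big\{-\tfrac12\big(\|U\|_F^2+\|v\|^2+\|Y\|_F^2\big)+\delta\,v^TUe_1+\tfrac1{2p_0}\Tr(YUT_\theta U^TY^T)\Big\}.
\]
Given a good $U$, the pair $(v,Y)$ follows the reduced experiment conditioned on $\mathcal C$. Given $(v,Y)$, the vector $\operatorname{vec}U$ is Gaussian with precision and mean
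\[
M=I-T_\theta\otimes X\quad\text{and}\quad\delta M^{-1}(e_1\otimes v),\qquad\text{where }X=Y^TY/p_0 .
\]
On $\mathcal C$ we have $\frac12I\preceq M\preceq I$. Integrating out $U$, the marginal density $q_\theta$ of $(v,Y)$ is proportional to $\mathbf 1_{\mathcal C}\exp\{-\frac12\|v\|^2-\frac12\|Y\|_F^2+\ell_\theta\}$, where
\[
\ell_\theta=\tfrac{\delta^2}2(e_1\otimes v)^TM^{-1}(e_1\otimes v)-\tfrac12\log\det M .
\]

\emph{Step 2: the truncations are negligible.} The conditional mean of $\operatorname{vec}U$ has norm at most $6\sqrt n$. The matrix $M^{-1}-I$ is positive semidefinite, with norm at most $1$ and rank at most $\kappa n$. So, given $(v,Y)$, the matrix $U$ is a standard Gaussian matrix plus a perturbation. For small $\delta_0$, the perturbation has Frobenius norm at most $\sqrt{p_0}/20$ except with probability $Ce^{-cp_0}$. Hence $U$ is good except with probability $Ce^{-cp_0}$.

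Let $W=YY^T/p_0-I_n$, and consider the event
\[
\mathcal A=\mathcal C\cap\{\|W\|\le C\delta,\ \|Yv\|\le C\sqrt{np_0}\}.
\]
In the reduced experiment with a good $U$, it has probability at least $1-Ce^{-cn}$. Indeed, $YY^T=ZZ^T+ZQZ^T$ for a standard Gaussian $n\times p_0$ matrix $Z$, and $Q$ has rank $\kappa$ and norm at most $1$. The singular value bound then controls $W$ and $\|v\|$. Given $v$, the entries of $Yv$ are independent centered Gaussians with variance at most $2\|v\|^2$.

It follows that $\mathbb Q_\theta(\mathcal A^c)\le Ce^{-cn}$. It also follows that $\mathbb Q_\theta$ is within $Ce^{-cn}$, in total variation, of a law that first draws a good $U$ and then runs the reduced experiment.

\emph{Step 3: Fisher information.} A prime denotes differentiation along a unit direction in $(v,Y)$. On $\mathcal C$ we have $\|X'\|_F,\|W'\|_F\le Cp_0^{-1/2}$. The nuclear norms of $X'$ and $X''$ are at most $C\delta$ and $C/p_0$. The same bounds hold for $M'$ and $M''$. Differentiating twice and using $\|v\|\le3\sqrt{p_0}$ gives
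\[
|\ell_\theta''|\le C\delta^2\big(1+\|v\|p_0^{-1/2}+\|v\|^2p_0^{-1}\big)+C/p_0\le C\delta^2\le\tfrac12 .
\]
By the Brascamp--Lieb inequality, the Fisher information of $q_\theta$ satisfies
\[
\mathcal I(\theta)=\operatorname{Var}_\theta(\partial_\theta\ell_\theta)\le2\,\E_\theta\|\nabla\partial_\theta\ell_\theta\|^2 .
\]

The upper left block of $M^{-1}$ is $\psi_\theta(X)$, where
\[
\psi_\theta(x)=e_1^T(I-xT_\theta)^{-1}e_1=1+x\,e_1^TA_\theta\{I-(x-1)A_\theta\}^{-1}e_1 .
\]
Differentiating in $\theta$ gives
\begin{equation}\label{eq:psi}
\partial_\theta\psi_\theta(x)=\gamma x\,r(x-1)^2,\qquad r(w)=e_\kappa^T(I-wA_\theta)^{-1}e_1=\sum_{j\ge\kappa-1}(A_\theta^j)_{\kappa1}w^j .
\end{equation}
The series starts at $j=\kappa-1$ because $A_\theta$ is tridiagonal. It converges geometrically for $|w|\le8$, which covers the spectrum of $W$ on $\mathcal C$. Consequently
\[
\partial_\theta\ell_\theta=\tfrac\gamma2\|\xi\|^2+\tfrac12\Tr\{M^{-1}(\partial_\theta T_\theta\otimes X)\},\qquad\xi=\frac{\sqrt n}{p_0}\,r(W)Yv .
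\]

The trace term has gradient of norm at most $C\delta$, by the nuclear norm bound on $X'$. On $\mathcal A$ we have $\|r(W)\|\le C\delta^{\kappa-1}$, $\|r(W)'\|\le C\delta^{\kappa-2}p_0^{-1/2}$ and $\|(Yv)'\|\le C\sqrt{p_0}$. Hence, on $\mathcal A$,
\[
\|\xi\|\le C\sqrt n\,\delta^\kappa,\qquad\|\xi'\|\le C\frac{\sqrt n}{p_0}\big(\delta^{\kappa-1}\sqrt{p_0}+\delta^{\kappa-2}\sqrt n\big)\le C\delta^\kappa .
\]
On the rest of $\mathcal C$ we have $\|\xi\|\le C\sqrt n$ and $\|\xi'\|\le C$. Therefore
\[
\mathcal I(\theta)\le C\big(n\delta^{4\kappa}+ne^{-cn}+\delta^2\big)\le C\eps^{-2}.
\]
The total variation distance between $q_0$ and $q_{\theta}$ is at most $\frac12\int_0^\theta\mathcal I(t)^{1/2}dt$. So there is a constant $c_3\in(0,1]$ such that this distance is at most $0.1$ at $\theta_1=c_3\eps$.

\emph{Step 4: from estimation to testing.} By Step 1, the conditional variance of $\|\mu\|^2=\|Ue_1\|^2/p_0$ given $(v,Y)$ is at most $C/p_0$. Its conditional mean is
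\[
\Lambda_\theta(v,Y)=p_0^{-1}\big\{\delta^2\|\psi_\theta(X)v\|^2+\Tr\psi_\theta(X)\big\}.
\]
Since $X$ has rank at most $n$ and $\partial_\theta\psi_\theta(0)=0$ by \eqref{eq:psi}, we have $|\partial_\theta\Lambda_\theta|\le C\delta^2$. Also $p_0^{-1/2}\le\delta\eps$. By Chebyshev's inequality, under each of $\mathbb Q_0$ and $\mathbb Q_{\theta_1}$,
\[
\big|\,\|\mu\|^2-\Lambda_0(v,Y)\big|\le C\delta\eps\qquad\text{with probability at least }0.99 .
\]

Suppose that an estimator as in the statement exists. By Step 2 and \eqref{eq:target}, for large $n$ and $\theta\in\{0,\theta_1\}$, the statistic $\hat\vartheta-1+\Lambda_0(v,Y)$ lies within $(c_2+C\delta_0)\eps$ of $(A_\theta^{-1})_{11}$ with $\mathbb Q_\theta$-probability at least $0.96$. These two values are at least $c\,c_3\eps$ apart. For small $\delta_0$ and $c_2$, we obtain a test of $q_0$ against $q_{\theta_1}$ with both error probabilities at most $0.04$. This contradicts Step 3.
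\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Let $n\ge n_*$, and suppose the maximal risk of $\check\Theta$ is below $0.01(c_1c_2\eps)^2$. Apply $\check\Theta$ to the data simulated in Lemma~\ref{lem:embed}, and put $\hat\vartheta=(\operatorname{Re}\check\Theta_{11}-2)/c_1$. By Markov's inequality, $|\hat\vartheta-\vartheta|\le c_2\eps$ with probability at least $0.98$ for every admissible pair. This contradicts Lemma~\ref{lem:hard}. The set $S$ is the same throughout the construction, so knowing it does not help.

For $n<n_*$, the minimax risk is at least its value at $n_*$, which is at least $c/n_*$. Finally, $\eps\to0$ if and only if $n/p^{2\kappa/(2\kappa+1)}\to\infty$, which gives the last assertion of the theorem.
\end{proof}

\section{UNFOLDING}\label{app:unfold}

Write $D$ as a Laurent polynomial in $z=e^{-\im\lambda}$, with coefficients $D_h$. Identify $\Theta$ with its block on $S$, regarded as the rational function $\Theta(w)=m^{-1}\sum_{z^m=w}D(z)^{-1}$. Let $N=2dq$.

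Call $D$ \emph{regular} if $\det(z^dD(z))$ has $N$ nonzero roots $z_1,\dots,z_N$ with distinct $m$th powers. In that case $D_d$ and $D_{-d}$ are invertible, so $D^{-1}$ vanishes to order $d$ at zero and at infinity. Partial fractions give
\begin{equation}\label{eq:pf}
D(z)^{-1}=\sum_{i=1}^N\frac{R_i}{1-z/z_i},\qquad\Theta(w)=\sum_{i=1}^N\frac{R_i}{1-w/z_i^m},\qquad R_i\ne0 .
\end{equation}
For a vector $\zeta=(\zeta_i)$ of $m$th roots of unity, let $\Sigma_\zeta=\sum_i\zeta_iR_i/z_i$.

\begin{lemma}[No spurious choice of roots]\label{lem:roots}
Almost every $D$ in Theorem~\ref{thm:unfold} is regular and has $\Sigma_\zeta\ne0$ for every nonconstant $\zeta$.
\end{lemma}

\begin{proof}
Regularity is the nonvanishing of rational functions of the coefficients. For a fixed matrix $X$, the product of $\Tr(X\Sigma_\zeta)$ over nonconstant $\zeta$ is rational in the coefficients and the roots, and symmetric in the roots. It is therefore a rational function of the coefficients. So it suffices to find one $D$ with the stated properties, and then choose $X$ to make the product nonzero there.

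Let $u=z+1/z$, let $A$ be the adjacency matrix of the graph, and take
\[
D=\diag\{P_1(u),\dots,P_q(u)\}+tA,\qquad P_j(u)=\prod_{a=1}^d(u-u_{ja}),\qquad u_{ja}=r_{ja}+1/r_{ja}.
\]
Choose the real numbers $r_{ja}$ generically. Then $D$ is regular for small $t$, and each root is associated with one node $j$. The identity
\[
\frac1{u-r-1/r}=\frac1{r-1/r}\Big(\frac1{1-zr}-\frac1{1-z/r}\Big)
\]
shows that, at $t=0$,
\[
(\Sigma_\zeta)_{jj}=\sum_{a=1}^d\frac1{P_j'(u_{ja})}\cdot\frac{\zeta_{ja}r_{ja}^2-\zeta'_{ja}}{r_{ja}^2-1},
\]
where $\zeta_{ja}$ and $\zeta'_{ja}$ belong to the roots $1/r_{ja}$ and $r_{ja}$. As a function of the $r_{ja}$, this has a pole at $r_{ja}=1$ unless $\zeta_{ja}=\zeta'_{ja}$. If all those equalities hold, it has a pole at $u_{ja}=u_{jb}$ unless $\zeta_{ja}=\zeta_{jb}$. Hence, for generic $r_{ja}$, it is nonzero unless $\zeta$ takes a single value $\zeta^{(j)}$ on the roots of node $j$.

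Now suppose $\zeta$ is constant on each node but not overall. By connectedness, some edge $jk$ has $\zeta^{(j)}\ne\zeta^{(k)}$. At $t=0$ we have $\partial_t(D^{-1})_{jk}=-1/(P_jP_k)$. Each $-R_i/z_i$ is the residue of $z^{-2}D^{-1}$ at $z_i$, so we may differentiate it as an integral over a fixed small circle. The partial fraction coefficients of $1/(P_jP_k)$ in $u$ sum to zero, and thus
\[
\partial_t(\Sigma_\zeta)_{jk}\big|_{t=0}=(\zeta^{(k)}-\zeta^{(j)})\sum_{a=1}^d\frac1{P_j'(u_{ja})P_k(u_{ja})}.
\]
The sum has a pole at $u_{j1}=u_{k1}$, so it is generically nonzero. There are finitely many $\zeta$, and so every sufficiently small $t\ne0$ gives the required example.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unfold}]
Take $D$ as in Lemma~\ref{lem:roots}, with $D_1\ne0$. Suppose $D'\in\mathcal D$ has $\Theta'\equiv\Theta$. Since $\Theta$ has a pole at each $z_i^m$, the polynomial $\det(z^dD'(z))$ has a root $z_i/\zeta_i$ with $\zeta_i^m=1$. Its degree is at most $N$, so these are all its roots and $D'$ is regular. Comparing the expansions \eqref{eq:pf} gives
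\[
D'(z)^{-1}=\sum_i\frac{R_i}{1-\zeta_iz/z_i}.
\]
Because $d\ge2$, the coefficient of $z$ in this function vanishes. That coefficient is $\Sigma_\zeta$, so all $\zeta_i$ equal one value $\zeta_1$, and $D'(z)=D(\zeta_1z)$. The matrix $D'_1=\zeta_1D_1$ is real, so $\zeta_1=\pm1$. Hence $D'\in[D]$.

The map $D\mapsto\Theta$ also has injective differential at each point of $[D]$. Indeed, suppose a directional derivative of $\Theta$ in \eqref{eq:pf} vanishes. Its double poles show that the derivatives of the $z_i$ vanish, and its simple poles then show the same for the $R_i$. So the derivative of $D^{-1}$, and hence of $D$, is zero.

It remains to pass to finitely many frequencies. For any $D'\in\mathcal D$, the entries of $\Theta'$ have the common denominator $\prod_{z^m=w}\det(z^dD'(z))$. It has degree at most $N$ in $w$, and by Cramer's rule the numerators have degree less than $N$. A difference of two such functions, or a directional derivative of one, therefore has a numerator of degree less than $2N=4dq$. It vanishes identically if it vanishes at the $4dq$ points $e^{-\im\omega_i}$.

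Thus the smooth map $D'\mapsto(\Theta'(\omega_i)-\Theta(\omega_i))_i$ vanishes on $\mathcal D$ only at points of $[D]$, and its differential is injective there. The stated bound holds near $[D]$ by Taylor's theorem, and on the rest of $\mathcal D$ by compactness.
\end{proof}

\end{document}
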